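# Quickest Detection of Growing Dynamic Anomalies in Heterogeneous Networks to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly moves through a sensor network and grows at unknown times. It is to be detected with the least worst-path delay, subject to a mean time to false alarm of at least $\gamma$. Rovatsos, Veeravalli, Towsley and Swami found the optimal delay for homogeneous networks up to $o(\log\gamma)$. Under a third-moment condition, we find it up to $O(1)$, for heterogeneous networks and uniformly in the growth times. A negative term of order $\sqrt{\log\gamma}$ appears when the anomaly grows near the time of detection. In heterogeneous networks the usual mixture tests can miss this term, and we introduce a tilted test that attains it. We also show that the minimax cost of not knowing the growth times is $\max_j\frac{j-1}{I_j}\log\log\gamma+O(1)$, where $I_j$ is the information rate of phase $j$. A recursive rule achieves this cost.

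## 1. Introduction

Quickest change detection (QCD) concerns raising an alarm soon after the law of a data stream changes, while keeping the mean time to false alarm (MTFA) above a level $\gamma$. For independent data with known pre- and post-change laws, the minimax theory is essentially complete [1]–[3]. Results beyond first order are also available for some composite alternatives that are stationary after the change, such as an unknown fixed set of affected sensors [4] or an unknown parameter in an exponential family [5].

Less is known for dynamic anomalies, which may occupy different sensors at each time. For an anomaly of fixed size, Rovatsos, Moustakides and Veeravalli [6] proved that a mixture CuSum test is exactly optimal in homogeneous networks. With least favorable mixture weights, their test is first-order optimal in heterogeneous networks.

The closest work to ours is that of Rovatsos, Veeravalli, Towsley and Swami [7], who let the anomaly grow (see also [8]). For homogeneous networks, they proved that a mixture version of the weighted dynamic CuSum (WD-CuSum) test of Zou, Fellouris and Veeravalli [9] is optimal up to a factor $1+o(1)$. The general optimality results for non-stationary changes in [10], [11] are also of first order. At that order, knowing the growth times makes no difference, and many tests perform alike.

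In this work we solve the problem of [7] up to an additive constant, allowing heterogeneous sensors and arbitrary phase durations. We obtain the optimal delay for known durations and the cost of not knowing them. We also show that the natural combination of the tests of [6] and [7] can lose order $\sqrt{\log\gamma}$. Least favorable weights protect the drift of the statistic, but the anomaly can still exploit its variance.

We take the comparison with a randomly placed anomaly from [6], [7] and the weighting of durations from [9]. Our lower bound uses the changepoint weighting of [12], a Hellinger estimate in the style of [13], and a counting argument familiar from universal coding [14].

## 2. Problem Model

Sensor $\ell\in[L]=\{1,\dots,L\}$ has known pre- and post-change densities $g_\ell$ and $f_\ell$. When the set $A\subseteq[L]$ is affected, the observation vector has density
$$p_A(\mathbf X)=\prod_{\ell\in A}f_\ell(X_\ell)\prod_{\ell\notin A}g_\ell(X_\ell).$$
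We write $g=p_\emptyset$, and $\mathbb E_A$ for expectation under $p_A$.

**Assumption.** For each $\ell$, the laws $f_\ell$ and $g_\ell$ are distinct and mutually absolutely continuous. The ratio $R_\ell=f_\ell(X_\ell)/g_\ell(X_\ell)$ satisfies $\mathbb E|\log R_\ell|^3<\infty$ under both laws.

The anomaly grows from size $m\ge1$ to size $n\le L$ through $K=n-m+1$ phases. Let $\mathcal E_j$ be the family of subsets of $[L]$ of size $m+j-1$. Phase $j$ has duration $d_j\in\{0,1,\dots,\infty\}$, with $d_K=\infty$. Put
$$e_0=0,\qquad e_j=d_1+\dots+d_j,\qquad J(t)=\min\{j:e_j\ge t\}\quad(t\ge1).$$

The observations $\mathbf X[1],\mathbf X[2],\dots$ are independent and generate the filtration $(\mathcal F_k)$. Before the changepoint $\nu$ they have density $g$. For $t\ge1$, the sample $\mathbf X[\nu+t-1]$ has density $p_{A_t}$, where $A_t\in\mathcal E_{J(t)}$. The changepoint, the durations $\mathbf d$ and the trajectory $\mathbf S=(A_t)$ are deterministic and unknown. As in [7], let
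$$\mathrm{WADD}_{\mathbf d}(\tau)=\sup_{\mathbf S}\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E^{\mathbf S}_{\nu,\mathbf d}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big],\qquad \mathcal C_\gamma=\{\tau:\mathbb E_\infty[\tau]\ge\gamma\},$$
where $\mathbb E_\infty$ refers to the absence of an anomaly. The *regret* compares a rule with the best rule designed for the true $\mathbf d$:
$$\mathrm{Reg}_{\mathbf d}(\tau)=\mathrm{WADD}_{\mathbf d}(\tau)-\inf_{\tau'\in\mathcal C_\gamma}\mathrm{WADD}_{\mathbf d}(\tau').$$

We also need a model with random placement. Let $\alpha^{(j)}$ be a probability mass function (pmf) on $\mathcal E_j$ that minimizes the Kullback–Leibler divergence $D(\sum_A\alpha_Ap_A\|g)$. Define
$$\bar p_j=\sum_{A\in\mathcal E_j}\alpha^{(j)}_Ap_A,\qquad Z_j=\log\frac{\bar p_j}{g},\qquad I_j=D(\bar p_j\|g),$$
with $\bar p_0=g$ and $Z_0=0$. Let $v_j$ and $v_j(A)$ be the variances of $Z_j$ under $\bar p_j$ and $p_A$, respectively. Lemma 3 in the Appendix shows that they are positive and that $0<I_1<\dots<I_K$. We write $\overline{\mathbb E}_{\nu,\mathbf d}$ for expectation when the $A_t$ are drawn independently from $\alpha^{(J(t))}$.

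Throughout, $b=\log\gamma$ and $\gamma\ge\gamma_0$. The positive constants $c,C,\gamma_0$, and those in $O(\cdot)$, depend only on $L,m,n$ and the densities. The values of $c$ and $C$ may change from line to line.

## 3. Tilted Mixture-WD-CuSum Algorithm

For each sensor, choose a bounded function $\chi_\ell$ with mean $0$ under $g_\ell$ and mean $1$ under $f_\ell$. A suitable affine function of $\mathbf 1\{f_\ell>g_\ell\}$ will do. Define
$$\phi_j(\mathbf X)=\sum_{A\in\mathcal E_j}\big(v_j-v_j(A)\big)\prod_{\ell\in A}\chi_\ell(X_\ell),\qquad \eta=\frac{2I_K}{I_1}\Big(b\min_j\frac{v_j}{I_j}\Big)^{-1/2}.\tag{1}$$
Under $p_A$ with $A\in\mathcal E_j$, the mean of $\phi_j$ is the variance deficit $v_j-v_j(A)$. Under $\bar p_j$ its mean is zero. Take $\gamma_0$ large enough that $\eta|\phi_j|\le1/2$. Then the tilted scores
$$Z_j^\varepsilon=Z_j+\log(1+\varepsilon\eta\phi_j),\qquad Z_0^\varepsilon=0,\qquad\varepsilon\in\{-1,0,1\},$$
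are log-likelihood ratios with respect to $g$. In a homogeneous network, $\alpha^{(j)}$ can be taken uniform, and then $\phi_j=0$.

A *schedule* is a vector $\mathbf u=(u_1\le\dots\le u_h)$ of positive integers, with $1\le h\le K$. It describes an anomaly that enters phase $i$ at time $u_i$ and stays in phase $h$ forever. Its phase at time $t$ is $j_{\mathbf u}(t)=\#\{i:u_i\le t\}$, and we set
$$\log\Lambda^\varepsilon_{\mathbf u}(k)=\sum_{t\le k}Z^\varepsilon_{j_{\mathbf u}(t)}(\mathbf X[t]).$$

The *shape* of $\mathbf u$ is $\mathbf a(\mathbf u)=(u_2-u_1,\dots,u_h-u_{h-1})$. Shapes form the set $\mathcal A=\bigcup_{h=1}^K\mathbb N_0^{h-1}$, which includes the empty vector. With $\rho=1/b$, define a pmf on $\mathcal A$ by
$$w_0(\mathbf a)=\frac1K\prod_i\omega(a_i),\qquad\omega(0)=\tfrac12,\qquad\omega(t)=\tfrac12\rho(1-\rho)^{t-1}\quad(t\ge1).\tag{2}$$
Let $\mathcal W$ be the set of pmfs $w$ on $\mathcal A$ with $w\ge w_0/2$. For $w\in\mathcal W$, the proposed rule is
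$$W[k]=\max_{\varepsilon=\pm1}\ \max_{\mathbf u:\,u_h\le k}\log\big[w(\mathbf a(\mathbf u))\Lambda_{\mathbf u}^\varepsilon(k)\big],\qquad\tau_w=\inf\{k:W[k]\ge b+\log2\}.\tag{3}$$

The rule $\tau_0=\tau_{w_0}$ is recursive. For each sign $\varepsilon$, start from $U_j[0]=\Omega_j[0]=-\infty$ and compute
$$\begin{aligned}
B_1[k]&=0,\qquad B_{j+1}[k]=\max\{B_j[k],\,U_j[k-1]+\log\rho\}-\log2,\\
U_j[k]&=\max\{B_j[k],\,U_j[k-1]+\log(1-\rho)\}+Z_j^\varepsilon(\mathbf X[k]),\\
\Omega_j[k]&=\max\{B_j[k],\,\Omega_j[k-1]\}+Z_j^\varepsilon(\mathbf X[k]).
\end{aligned}$$
Here $B_j[k]$ is the best score on entering phase $j$ at time $k$. The statistics $U_j$ and $\Omega_j$ treat phase $j$ as transient and as final, respectively. Then $W[k]=\max_{\varepsilon,j}\Omega_j[k]-\log K$.

## 4. Main Results

This section states the results and outlines the two main steps. Complete proofs, for every $K$, are in the Appendix.

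Let $\mu_0=0$, and let $\mu_j=\sum_{i\le j}d_iI_i$ be the information available by the end of phase $j$. Put $h(x)=\min\{j\ge1:\mu_j\ge x\}$. Define $\delta_j=1/I_j-1/I_{j+1}$ for $j<K$, and $\delta_K=1/I_K$. The time needed to collect information $x$ is
$$t_{\mathbf d}(x)=e_{h(x)-1}+\frac{x-\mu_{h(x)-1}}{I_{h(x)}}=\sum_{j=1}^K\delta_j\min(x,\mu_j).\tag{4}$$
This function is concave on $\mathbb R$, with slopes in $[1/I_K,1/I_1]$. The first-order delay in [7] is asymptotic to $t_{\mathbf d}(b)$.

With $h=h(b)$, the variance accumulated by time $t_{\mathbf d}(b)$ is
$$s^2=\sum_{i<h}d_iv_i+(b-\mu_{h-1})\frac{v_h}{I_h}.$$
Thus $b\min_j(v_j/I_j)\le s^2\le Cb$. Let $\xi$ be standard normal, and let $\psi(z)=\mathbb E(\xi-z)^+$, with $\psi(\infty)=0$. Define
$$\Psi_{\mathbf d}=\mathbb E\,t_{\mathbf d}(b+s\xi)=t_{\mathbf d}(b)-s\sum_{j<K}\delta_j\,\psi\Big(\frac{|b-\mu_j|}{s}\Big),\tag{5}$$
where the second equality follows from (4).

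Finally, write $\mathbf d^j=(d_1,\dots,d_{j-1})$ and $\pi_j=\mathbb P(h(b+s\xi)=j)$, and put
$$D_{\mathbf d}(w)=\Psi_{\mathbf d}+\sum_{j:\,e_{j-1}<\infty}\frac{\pi_j}{I_j}\log\frac1{w(\mathbf d^j)}.\tag{6}$$

We begin with a lower bound that applies to all durations at once.

**Lemma 1.** *For every $\tau\in\mathcal C_\gamma$ there is a $w\in\mathcal W$ such that $\mathrm{WADD}_{\mathbf d}(\tau)\ge D_{\mathbf d}(w)-C$ for all $\mathbf d$.*

*Proof sketch.* At the alarm, estimate the schedule by sampling in proportion to its likelihood. Build $w$ from the law of the estimated shape when there is no anomaly. When there is an anomaly, its changepoints can be located to within $O(1)$. A change of measure then shows that the log-likelihood ratio at the alarm is at least $b+\log(1/w)$, apart from a shortfall of bounded mean. Wald's identity and a normal approximation convert this into a delay bound. ∎

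The rule (3) matches this bound on every trajectory.

**Lemma 2.** *For every $w\in\mathcal W$ and every $\mathbf d$, $\mathrm{WADD}_{\mathbf d}(\tau_w)\le D_{\mathbf d}(w)+C$.*

*Proof sketch.* A trajectory that changes the accumulated variance by $\Delta$ increases the delay by $O(|\Delta|/\sqrt b)$. On the same trajectory, one of the two tilted statistics gains $\eta|\Delta|-O(1)$. The value of $\eta$ in (1) makes the gain cover the loss. ∎

The two lemmas give the main theorem.

**Theorem 1.** *For the problem of Sec. 2 and all $\gamma\ge\gamma_0$, the following hold.*

*i) $\mathbb E_\infty[\tau_w]\ge\gamma$ for every $w\in\mathcal W$.*

*ii) Uniformly in $\mathbf d$,*
$$\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}_{\mathbf d}(\tau)=t_{\mathbf d}(b)-s\sum_{j<K}\Big(\frac1{I_j}-\frac1{I_{j+1}}\Big)\psi\Big(\frac{|b-\mu_j|}{s}\Big)+O(1).$$

*iii) Let $N_j=\#\{i<j:d_i>0\}$. For every $\mathbf d$, the recursive rule satisfies*
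$$\mathrm{Reg}_{\mathbf d}(\tau_0)\le\Big(\sum_j\frac{\pi_jN_j}{I_j}\Big)\log\log\gamma+C.$$

*iv) The minimax regret is*
$$\inf_{\tau\in\mathcal C_\gamma}\sup_{\mathbf d}\mathrm{Reg}_{\mathbf d}(\tau)=\Big(\max_{1\le j\le K}\frac{j-1}{I_j}\Big)\log\log\gamma+O(1),$$
*and $\tau_0$ attains it up to $O(1)$.*

*v) For every $\tau\in\mathcal C_\gamma$ there is a $w\in\mathcal W$ such that $\mathrm{WADD}_{\mathbf d}(\tau_w)\le\mathrm{WADD}_{\mathbf d}(\tau)+C$ for all $\mathbf d$.*

Without the tilt, the regret can be of a larger order.

**Theorem 2.** *Let $K\ge2$, and suppose that $v_1(A)$ is not constant on the support of $\alpha^{(1)}$. Let $\tau$ be any rule that does not stop before $\max_{\mathbf u}\log\Lambda^0_{\mathbf u}(k)$ reaches $b-b^{1/3}$. Then, for $d_1=\lceil b/I_1\rceil$ and $d_2=\infty$,*
$$\mathrm{Reg}_{\mathbf d}(\tau)\ge c\sqrt{\log\gamma}.$$

Theorem 2 covers the WD-CuSum test of [7], [9] with threshold $\log\gamma$ and any duration weights, when it is run on the least favorable mixtures of [6].

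## 5. Examples and Discussion

*Two phases.* Let $K=2$. If $d_1I_1/b$ stays away from $1$, the optimal delay is $t_{\mathbf d}(b)+O(1)$. If $d_1=b/I_1+O(1)$, it is
$$\frac{\log\gamma}{I_1}-\Big(\frac1{I_1}-\frac1{I_2}\Big)\sqrt{\frac{v_1\log\gamma}{2\pi I_1}}+O(1).$$
The correction is negative because a surplus of evidence saves time in the slow phase, while a deficit is made up in the fast phase.

*A network to which Theorem 2 applies.* Let $L=n=2$ and $m=1$, with $g_1=g_2=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$ and $f_2=\mathcal N(\vartheta,1)$. Write $Z_1=\log((1-a)R_1+aR_2)$. Both weights are positive, since a sensor with weight zero would give $Z_1$ a negative mean, contrary to Lemma 3(b).

Let $\vartheta\to\infty$. The bound $I_1\le1/2$ forces $a\to0$. Since $\log((1-a)R_1)\le Z_1\le\log(R_1+R_2)$, the variance $v_1(\{1\})$ stays bounded. Suppose that $v_1(\{2\})$ also stayed bounded along a sequence. Under $p_{\{2\}}$, the variable $\log(aR_2)\le Z_1$ is Gaussian with variance $\vartheta^2$, so it would tend to $-\infty$ in probability. Uniform integrability would then give $I_1=\mathbb E_{\{2\}}Z_1\to-1/2$, which is impossible. Hence Theorem 2 applies for every sufficiently large $\vartheta$.

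*Unknown $m$ and $n$.* The loss from not knowing the initial and final sizes was examined numerically in [7]. The rule $\tau_0$ designed for sizes $1,\dots,L$ covers every pair $(m,n)$, because durations may be zero or infinite. Zero durations do not count in $N_j$. The delay bound given by Theorem 1(ii) and (iii) therefore changes by only $O(1)$.

*Scope.* The network is fixed as $\gamma\to\infty$, and the $O(1)$ terms are not identified. Our moment assumption is stronger than the finiteness of the divergences that suffices at first order.

## 6. Appendix

We first prove three auxiliary lemmas. The first concerns the mixtures. For sets in $\mathcal E_j$, its part (b) is the equalizer property of [6].

**Lemma 3.**

*(a) The laws $\bar p_0,\dots,\bar p_K$ are distinct. For $j\ge1$ and every $A$, we have $\mathbb E_A|Z_j|^3<\infty$ and $v_j(A)>0$.*

*(b) $\mathbb E_AZ_j\ge I_j$ whenever $|A|\ge m+j-1$, with equality on the support of $\alpha^{(j)}$.*

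*(c) $0<I_1<\dots<I_K$.*

*(d) $\mathbb E_A\phi_j=v_j-v_j(A)$ for $A\in\mathcal E_j$, and $\int\phi_j\bar p_j=0$.*

*Proof.* Every mixture $p$ of the $p_A$ satisfies $|\log(p/g)|\le\sum_\ell|\log R_\ell|$. This gives the third moments. By dominated convergence, it also shows that $\alpha^{(j)}$ exists and justifies the differentiation below. By independence,
$$\mathbb E_{A'}\prod_{\ell\in A}\chi_\ell(X_\ell)=\mathbf 1\{A\subseteq A'\}.\tag{7}$$

(a) Take $A$ in the support of $\alpha^{(j)}$. The product in (7) has positive mean under $\bar p_j$ and mean zero under $\bar p_i$ for $i<j$. So the laws are distinct. In particular, $Z_j$ is not almost surely constant under $g$, nor under the equivalent laws $p_A$.

(b) For $A\in\mathcal E_j$, the right derivative of $D((1-t)\bar p_j+tp_A\|g)$ at $t=0$ is $\mathbb E_AZ_j-I_j$. It is nonnegative by minimality. Its $\alpha^{(j)}$-average is zero, which gives equality on the support. Moreover, $Z_j$ is nondecreasing in each of the independent ratios $R_\ell$, and $R_\ell$ is stochastically larger under $f_\ell$ than under $g_\ell$. Hence enlarging $A$ cannot decrease $\mathbb E_AZ_j$.

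(c) We have $I_1>0$ by (a). By (a) and (b), $I_{j+1}=D(\bar p_{j+1}\|\bar p_j)+\int Z_j\bar p_{j+1}>I_j$.

(d) The first claim follows from (7). The equality in (b) gives $v_j=\sum_A\alpha_A^{(j)}v_j(A)$, and hence the second claim. ∎

**Lemma 4.** *Let $Y(t)=\zeta_1+\dots+\zeta_t$ have independent increments with $\mathbb E\zeta_t\ge I\ge c$ and $\mathbb E|\zeta_t|^3\le C$. For $x>0$, let $\sigma=\inf\{t:Y(t)\ge x\}$. Then*
$$\mathbb E\sup_{t\ge0}(-Y(t))\le C,\qquad\mathbb E[Y(\sigma)-x]\le C,\qquad\mathbb E\sigma\le(x+C)/I.$$

*Proof.* Let $\tilde Y=Y-\mathbb EY$. The Doob and Marcinkiewicz–Zygmund inequalities give
$$\mathbb E\max_{i\le t}|\tilde Y(i)|^3\le Ct^{3/2}.\tag{8}$$
If $Y(t)\le-z$ with $z\ge1$, then $|\tilde Y(t)|\ge z+ct$. Apply (8) on the ranges $t\le z$ and $2^iz<t\le2^{i+1}z$, $i\ge0$. Summing gives $\mathbb P(\inf_tY(t)<-z)\le Cz^{-3/2}$, which proves the first bound.

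By (8), $\sigma$ is finite almost surely and $\mathbb P(Y(t)\le1)\le Ct^{-3/2}$. The same estimates hold for the walk restarted at a stopping time. Restarting at the first visit shows that the expected number of visits to any unit interval is at most $C$. Therefore
$$\mathbb E[Y(\sigma)-x]\le\sum_{i\ge0}\sum_{t\ge1}\mathbb P\big(x-i-1\le Y(t-1)<x-i\big)\,\mathbb E(\zeta_t-i)^+\le C\sum_{i\ge0}(1+i)^{-2}.$$
Finally, optional stopping gives $I\,\mathbb E[\sigma\wedge N]\le\mathbb EY(\sigma\wedge N)\le x+C$. Let $N\to\infty$. ∎

Call $Y$ a *$\mathbf d$-walk* if its increments are independent, with $\mathbb E\zeta_t=I_{J(t)}$, $\operatorname{Var}\zeta_t\ge c$ and $\mathbb E|\zeta_t|^3\le C$. Let $V(t)=\operatorname{Var}Y(t)$, interpolated linearly, and put $r(x)^2=V(t_{\mathbf d}(x))$ for $x\ge0$. Then
$$cx\le r(x)^2\le Cx,\qquad|r(x)^2-r(x')^2|\le C|x-x'|.\tag{9}$$
Write $M_j=Y(e_j)$, with $M_j=\infty$ if $e_j=\infty$. When $e_j$ is finite, $M_j$ has mean $\mu_j$ and variance $r(\mu_j)^2$.

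Given numbers $\theta_1,\dots,\theta_K\in[0,\Theta]$ with $\Theta=C\log b$, define
$$F(x,r)=\mathbb E\big[t_{\mathbf d}(x+r\xi)+\theta_{h(x+r\xi)}\big].$$

**Lemma 5.** *Let $Y$ be a $\mathbf d$-walk, and let $b/2\le x\le b$.*

*(a) Let $T\ge1$ be a bounded stopping time, for a filtration to which $Y$ is adapted and in which each increment is independent of the past. With $H=J(T)$,*
$$\mathbb ET\ge F(x,r(x))-C-\frac1{I_1}\mathbb E\big(x+I_H\theta_H-Y(T)\big)^+.$$

*(b) The passage time $\sigma=\inf\{t:Y(t)\ge x\}$ satisfies*
$$\mathbb E[\sigma+\theta_{J(\sigma)}]\le F(x,r(x))+C,\qquad\mathbb E|\sigma-t_{\mathbf d}(x)|\le C\sqrt b.$$

*Proof. Step 1: normal approximation.* Put
$$\hat F=\sum_j\delta_j\,\mathbb E\min(x,M_j)+\theta_1+\sum_{j<K}(\theta_{j+1}-\theta_j)\,\mathbb P(M_j<x).$$
By (4) and the symmetry of $\xi$, $F(x,r)$ is the same expression with $M_j$ replaced by $\mu_j+r\xi$. We claim that
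$$|\hat F-F(x,r(x))|\le C,\qquad\mathbb P(|M_j-x|\le z)\le\frac{Cz}{\sqrt b}\quad(1\le z\le b/8).\tag{10}$$

We use two known bounds. Let $M$ be a sum of independent variables, with mean $\mu$ and variance $r^2>0$. Let $m_3$ be the sum of their centered absolute third moments.

- The distribution functions of $M$ and $\mu+r\xi$ differ by at most $m_3/r^3$ (Berry–Esseen).
- The means of any 1-Lipschitz function of $M$ and of $\mu+r\xi$ differ by at most $m_3/r^2$ [15, Theorem 1.1].

Only indices with $e_j<\infty$ need attention. Write $r_j=r(\mu_j)$, and first replace $M_j$ by $\mu_j+r_j\xi$. This changes nothing if $e_j=0$. Otherwise it changes $\mathbb E\min(x,M_j)$ by at most $C$, by the second bound.

The replacement changes $\mathbb P(M_j<x)$ by at most $C/\sqrt b$. For $\mu_j\ge b/4$, this follows from the first bound. For $\mu_j<b/4$, Chebyshev's inequality shows that both variables reach $3b/8$ with probability at most $C/b$. The same two cases prove the second part of (10).

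Next replace $r_j$ by $r(x)$. Let $a=|\mu_j-x|$. If $a=0$, nothing changes. Otherwise, with $\varphi$ the standard normal density,
$$\big|\partial_r\mathbb E\min(x,\mu_j+r\xi)\big|=\varphi(a/r)\le\frac ra,\qquad\big|\partial_r\mathbb P(\mu_j+r\xi<x)\big|=\frac{a\,\varphi(a/r)}{r^2}\le\frac1a.$$
By (9), $|r_j^2-r(x)^2|\le Ca$. Integrating, the two quantities change by at most $C$ and $C/r(x)\le C/\sqrt b$, respectively. Since $\Theta\le C\sqrt b$, this proves (10).

*Step 2: a Wald identity.* Let $\mu(t)=\mathbb EY(t)$. Since $\sum_{j\ge i}\delta_j=1/I_i$, we have $\sum_j\delta_j\mu(t\wedge e_j)=t$. Optional stopping therefore gives, for every integrable stopping time $T$,
$$\mathbb ET=\sum_j\delta_j\,\mathbb EY(T\wedge e_j).\tag{11}$$

*Step 3: proof of (a).* For $e_j<\infty$, put $Q_j=\delta_j(M_j-x)+\theta_{j+1}-\theta_j$. The variable $Y(T\wedge e_j)$ equals $M_j$ for $j<H$ and equals $Y(T)$ otherwise. So (11) becomes
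$$\mathbb ET=\frac x{I_1}+\theta_1+\sum_{j:\,e_j<\infty}\mathbb E\big[Q_j\mathbf 1\{H>j\}\big]-\mathbb E\,\frac{x+I_H\theta_H-Y(T)}{I_H}.$$
If $|M_j-x|>\Theta/\delta_j$, then $Q_j$ has the sign of $M_j-x$. Otherwise $|Q_j|\le2\Theta$. Hence
$$Q_j\mathbf 1\{H>j\}\ge Q_j\mathbf 1\{M_j<x\}-2\Theta\,\mathbf 1\{|M_j-x|\le\Theta/\delta_j\}.$$
By (10), the subtracted term has mean $O(\log^2b/\sqrt b)$. Since
$$\hat F=\frac x{I_1}+\theta_1+\sum_{j:\,e_j<\infty}\mathbb E\big[Q_j\mathbf 1\{M_j<x\}\big],$$
part (a) follows from (10).

*Step 4: proof of (b).* Let $\Upsilon=\sup_{t\ge\sigma}(Y(\sigma)-Y(t))$. Lemma 4 gives $\mathbb E\Upsilon\le C$ and $\mathbb E\sigma\le Cb$. If $\sigma>e_j$, then $M_j<x$. If $\sigma\le e_j$, then $Y(\sigma)\le M_j+\Upsilon$. In both cases,
$$Y(\sigma\wedge e_j)\le\min(x,M_j)+(Y(\sigma)-x)+\Upsilon.$$
By Markov's inequality and (10), we also have
$$0\le\mathbb P(M_j<x)-\mathbb P(J(\sigma)>j)\le\mathbb P(\Upsilon>b^{1/4})+\mathbb P(|M_j-x|\le b^{1/4})\le Cb^{-1/4}.$$
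With (11), these bounds give $\mathbb E[\sigma+\theta_{J(\sigma)}]\le\hat F+C$. The first claim now follows from (10).

Finally, $\sigma=t_{\mathbf d}(\mu(\sigma))$, so
$$I_1|\sigma-t_{\mathbf d}(x)|\le|Y(\sigma)-\mu(\sigma)|+Y(\sigma)-x.$$
The second claim follows from Lemma 4 and $\mathbb E(Y(\sigma)-\mu(\sigma))^2\le C\,\mathbb E\sigma\le Cb$. ∎

We now fix the numbers $\theta_j$ used in the proofs of Lemmas 1 and 2. For $w\in\mathcal W$ and $e_{j-1}<\infty$, let $\lambda_j=\log(1/w(\mathbf d^j))$. By (2),
$$0\le\lambda_j\le N_j\log b+C(1+\mu_{j-1}/b).\tag{12}$$
Set $\theta_j=\lambda_j/I_j$ if $\mu_{j-1}\le2b$, and $\theta_j=0$ otherwise. Then $\theta_j\le C\log b$. If $2b<\mu_{j-1}<\infty$, then $\lambda_j\le C\mu_{j-1}$, and Chebyshev's inequality gives $\pi_j\le C/\mu_{j-1}$. Therefore
$$0\le D_{\mathbf d}(w)-F(b,s)\le C.\tag{13}$$

**Proof of Lemma 1.** Replace $\tau$ by $\tau\wedge N$, with $N$ so large that the new rule has MTFA $\Gamma\ge\gamma/2$. This increases no delay, so we may assume that $\tau$ is bounded. Write $\Lambda_{\mathbf u}=\Lambda^0_{\mathbf u}$.

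*Step 1: the weights.* Let $\mathcal U_h$ be the finite, nonempty set of schedules of length $h$ with $u_h\le\tau$. For $\mathbf u\in\mathcal U_h$ and $\mathbf a\in\mathbb N_0^{h-1}$, put
$$q(\mathbf u)=\frac{\Lambda_{\mathbf u}(\tau)}{\sum_{\mathbf u'\in\mathcal U_h}\Lambda_{\mathbf u'}(\tau)},\qquad w_\tau(\mathbf a)=\frac1K\,\mathbb E_\infty\sum_{\mathbf u\in\mathcal U_h:\ \mathbf a(\mathbf u)=\mathbf a}q(\mathbf u).$$
Then $w_\tau$ is a pmf on $\mathcal A$. Take $w=(w_0+w_\tau)/2\in\mathcal W$. This choice does not depend on $\mathbf d$.

*Step 2: a random changepoint.* Fix $\mathbf d$. Draw $\nu=k$ with probability $\mathbb P_\infty(\tau\ge k)/\Gamma$. Then draw the data from the random-placement model with changepoint $k$, conditioned on $\tau\ge k$. The resulting expectation is
$$\mathbb E^*[\,\cdot\,]=\frac1\Gamma\sum_{k\ge1}\overline{\mathbb E}_{k,\mathbf d}\big[\,\cdot\ \mathbf 1\{\tau\ge k\}\big].$$
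Let $T=\tau-\nu+1$ and $H=J(T)$. Averaging over trajectories gives
$$\overline{\mathbb E}_{k,\mathbf d}(\tau-k+1)^+\le\mathrm{WADD}_{\mathbf d}(\tau)\,\mathbb P_\infty(\tau\ge k).$$
Summing over $k$,
$$\mathbb E^*T\le\mathrm{WADD}_{\mathbf d}(\tau).\tag{14}$$

The event $\{\tau\ge k\}$ belongs to $\mathcal F_{k-1}$. So the post-change samples keep their law and are independent of $\nu$ and the earlier samples. Thus
$$Y(t)=\sum_{i\le t}Z_{J(i)}(\mathbf X[\nu+i-1])$$
is a $\mathbf d$-walk with $r(b)=s$. Also, $T$ is a bounded stopping time for the filtration generated by $\nu$ and $\mathbf X[1],\dots,\mathbf X[\nu+t-1]$.

For $e_{h-1}<\infty$, let $\mathbf u(k,h)=(k,k+e_1,\dots,k+e_{h-1})$. The true schedule at the alarm is $\mathbf u^*=\mathbf u(\nu,H)$. It belongs to $\mathcal U_H$, has shape $\mathbf d^H$, and satisfies $\Lambda_{\mathbf u^*}(\tau)=e^{Y(T)}$.

*Step 3: change of measure.* Put $Q=\Gamma q(\mathbf u^*)e^{-Y(T)}/w(\mathbf d^H)$. Passing to $\mathbb P_\infty$ on $\mathcal F_\tau$ gives
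$$\mathbb E^*Q=\sum_h\frac1{w(\mathbf d^h)}\sum_k\mathbb E_\infty\big[q(\mathbf u(k,h))\,\mathbf 1\{k+e_{h-1}\le\tau<k+e_h\}\big]\le\sum_h\frac{Kw_\tau(\mathbf d^h)}{w(\mathbf d^h)}\le2K^2,\tag{15}$$
where $h$ ranges over the indices with $e_{h-1}<\infty$.

*Step 4: locating the changepoints.* We show that
$$\mathbb E^*\big[q(\mathbf u^*)^{-1/2}\big]\le C.\tag{16}$$
By subadditivity of the square root,
$$q(\mathbf u^*)^{-1/2}\le\sum_{\mathbf u'\in\mathcal U_H}\big(\Lambda_{\mathbf u'}(\tau)/\Lambda_{\mathbf u^*}(\tau)\big)^{1/2}.$$
Fix $k$, $h$, $\mathbf u=\mathbf u(k,h)$ and a schedule $\mathbf u'$ of length $h$. Let $k_0=\min(u_1,u_1')$ and $k_1=\max(u_h,u_h')$. The two schedules assign the same phase before $k_0$ and from $k_1$ onward. The contribution of $(k,h,\mathbf u')$ to the mean of the sum is therefore
$$\frac1\Gamma\,\overline{\mathbb E}_{k,\mathbf d}\left[\mathbf 1\{k_1\le\tau<k+e_h\}\prod_{t=k_0}^{k_1-1}\left(\frac{\bar p_{j_{\mathbf u'}(t)}(\mathbf X[t])}{\bar p_{j_{\mathbf u}(t)}(\mathbf X[t])}\right)^{1/2}\right].$$
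This is zero unless $k_1<k+e_h$. In that case, each $\mathbf X[t]$ in the product has density $\bar p_{j_{\mathbf u}(t)}$. Bound the indicator by $\mathbf 1\{\tau\ge k_0\}$, which is independent of the product and has mean $\mathbb P_\infty(\tau\ge k_0)$.

Let $\beta=\max_{0\le i<j\le K}\int\sqrt{\bar p_i\bar p_j}$. By Lemma 3(a), $\beta<1$. A factor in the product has mean at most $\beta$ if the two phases differ, and equals $1$ otherwise. For each $i$, the phases differ whenever $\min(u_i,u_i')\le t<\max(u_i,u_i')$. So the contribution is at most
$$\Gamma^{-1}\,\mathbb P_\infty(\tau\ge k_0)\,\beta^{\|\mathbf u'-\mathbf u\|_\infty}.$$
For fixed $\mathbf z=\mathbf u'-\mathbf u$, distinct values of $k$ give distinct positive integers $k_0=k+\min(0,z_1)$. Hence the sum over $k$ is at most $\beta^{\|\mathbf z\|_\infty}$. Summing over $\mathbf z\in\mathbb Z^h$ and $h\le K$ proves (16).

*Step 5: conclusion.* Since $b\le\log(2\Gamma)$ and $I_H\theta_H\le\lambda_H$,
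$$b+I_H\theta_H-Y(T)\le\log2+\log Q-\log q(\mathbf u^*)\le\log2+Q+2q(\mathbf u^*)^{-1/2}.$$
By (15) and (16), the positive part of the left side has mean at most $C$. Lemma 5(a) gives $\mathbb E^*T\ge F(b,s)-C$. The lemma follows from (13) and (14). ∎

**Proof of Lemma 2.** Fix $\nu$, $\mathbf d$ and a trajectory $(A_t)$, and write $\mathbf X_t=\mathbf X[\nu+t-1]$. Let $Y$ have increments
$$\zeta_t=Z_{J(t)}(\mathbf X_t)-\mathbb E_{A_t}Z_{J(t)}+I_{J(t)}.$$
By Lemma 3, $Y$ is a $\mathbf d$-walk and $\zeta_t\le Z_{J(t)}(\mathbf X_t)$. Let
$$\Delta(t)=\sum_{i\le t}\big(v_{J(i)}-v_{J(i)}(A_i)\big),$$
interpolated linearly. Define the deterministic quantities
$$\Delta=\Delta(t_{\mathbf d}(b))=s^2-r(b)^2,\qquad y=\eta|\Delta|,\qquad x=b-y.$$
Since $|\Delta|\le Cb$, we have $y\le C\sqrt b$, and so $x\in[b/2,b]$. Choose $\varepsilon=\pm1$ with $\varepsilon\Delta=|\Delta|$. Let $\sigma=\inf\{t:Y(t)\ge x\}$ and $H=J(\sigma)$.

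*Step 1: the gain from the tilt.* Put
$$G(t)=\sum_{i\le t}\log\big(1+\varepsilon\eta\phi_{J(i)}(\mathbf X_i)\big),\qquad\tilde G(t)=\sum_{i\le t}\phi_{J(i)}(\mathbf X_i)-\Delta(t).$$
By Lemma 3(d), $\tilde G$ is a martingale with bounded increments. Hence $\mathbb E\tilde G(\sigma)^2\le C\,\mathbb E\sigma\le Cb$. The function $\Delta(\cdot)$ is Lipschitz, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Thus
$$y-G(\sigma)\le C\eta|\sigma-t_{\mathbf d}(b)|+\eta|\tilde G(\sigma)|+C\eta^2\sigma.$$
Lemma 5(b) gives $\mathbb E|\sigma-t_{\mathbf d}(b)|\le C\sqrt b+y/I_1\le C\sqrt b$. Since $\eta\le C/\sqrt b$,
$$\mathbb E(y-G(\sigma))^+\le C.\tag{17}$$

*Step 2: reaching the threshold.* Let $\mathbf u=(\nu,\nu+e_1,\dots,\nu+e_{H-1})$. This schedule enters the maximum in (3) at all times $k\ge\nu+\sigma-1$, and
$$\log\Lambda^\varepsilon_{\mathbf u}(\nu+\sigma-1)\ge Y(\sigma)+G(\sigma)\ge b-(y-G(\sigma))^+.$$
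The rule has stopped by the first such $k$ at which $\log\Lambda_{\mathbf u}^\varepsilon(k)\ge b+\log2+\lambda_H$. Write this time as $\nu+\sigma+\sigma'-1$, with $\sigma'\ge0$.

All sets affected after $\sigma$ have size at least $m+H-1$. By Lemma 3(b), given the data up to $\sigma$, the later increments $Z_H^\varepsilon(\mathbf X_t)$ are independent with means at least $I_H-C\eta$. Lemma 4 and (17) give
$$\mathbb E\sigma'\le(1+C\eta)\,\mathbb E[\lambda_H/I_H]+C.$$
If $2b<\mu_{j-1}<\infty$, Chebyshev's inequality gives $\mathbb P(H=j)\le\mathbb P(M_{j-1}<b)\le C/\mu_{j-1}$, while $\lambda_j\le C\mu_{j-1}$. These indices contribute at most $C$. Since $\eta\theta_j\le C$, it follows that $\mathbb E\sigma'\le\mathbb E\theta_H+C$.

The sum $\sigma+\sigma'$ depends only on post-change samples. By Lemma 5(b),
$$\mathbb E^{\mathbf S}_{\nu,\mathbf d}\big[(\tau_w-\nu+1)^+\mid\mathcal F_{\nu-1}\big]\le\mathbb E[\sigma+\sigma']\le F(x,r(x))+C.\tag{18}$$

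*Step 3: removing the trajectory.* By (1), $\eta s\ge2I_K/I_1$. Together with (9), this gives
$$|r(x)-s|\le\frac{|\Delta|+Cy}{s}\le\frac{I_1}{2I_K}\,y+C.$$
The slopes of $t_{\mathbf d}$ lie in $[1/I_K,1/I_1]$, so
$$\mathbb E\,t_{\mathbf d}(x+r(x)\xi)\le\Psi_{\mathbf d}-\frac y{I_K}+\frac{|r(x)-s|}{I_1}\le\Psi_{\mathbf d}-\frac y{2I_K}+C.$$
Both partial derivatives of $\mathbb P(x+r\xi>\mu_j)$ in $(x,r)$ are at most $1/r$ in absolute value. Between $(b,s)$ and $(x,r(x))$, this probability therefore changes by at most $C(1+y)/\sqrt b$. For large $\gamma_0$ we conclude that
$$F(x,r(x))-F(b,s)\le-\frac y{2I_K}+C+\frac{C(1+y)\log b}{\sqrt b}\le C.$$
With (13) and (18), this proves the lemma. ∎

**Proof of Theorem 1.**

i) Let
$$\mathcal R[k]=\frac12\sum_{\varepsilon=\pm1}\ \sum_{\mathbf u:\,u_1\le k}w(\mathbf a(\mathbf u))\,\Lambda^\varepsilon_{\mathbf u}(k).$$
By Lemma 3(d), each $\Lambda^\varepsilon_{\mathbf u}$ is a $\mathbb P_\infty$-martingale equal to $1$ before time $u_1$. For each value of $u_1$, the weights sum to $1$. So $\mathcal R[k]-k$ is a martingale with mean zero. Also, $\mathcal R[\tau_w]\ge\gamma$ when $\tau_w<\infty$. Optional stopping gives $\mathbb E_\infty[\tau_w\wedge N]\ge\gamma\,\mathbb P_\infty(\tau_w\le N)$. If $\tau_w$ is finite almost surely, let $N\to\infty$. Otherwise $\mathbb E_\infty[\tau_w]=\infty$.

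ii) The lower bound follows from Lemma 1, since $D_{\mathbf d}(w)\ge\Psi_{\mathbf d}$. For the upper bound, let $w$ be the average of $w_0$ and the uniform pmf on $\{\mathbf d^j:e_{j-1}<\infty\}$. Then $D_{\mathbf d}(w)\le\Psi_{\mathbf d}+\log(2K)/I_1$. Apply part i) and Lemma 2.

iii) Apply Lemma 2 with $w=w_0$, together with (12) and part ii). The remainder in (12) contributes $O(1)$, because $\sum_{j:\pi_j>0}\pi_j\mu_{j-1}\le\mathbb E(b+s\xi)^+\le Cb$.

iv) The upper bound follows from iii), since $N_j\le j-1$. The lower bound is trivial for $K=1$. Otherwise, fix $\tau\in\mathcal C_\gamma$, take $w$ from Lemma 1, and fix $2\le h\le K$.

Consider the durations with $\mu_{h-1}\le b/2$ and $\mu_h\ge2b$. For these, $\pi_h\ge1-C/b$ and $\lambda_h\le C\log b$. Lemma 1 and part ii) give
$$\mathrm{Reg}_{\mathbf d}(\tau)\ge\frac1{I_h}\log\frac1{w(\mathbf d^h)}-C.$$
These durations have at least $cb^{h-1}$ distinct prefixes $\mathbf d^h$. Since $w$ is a pmf, at least half of the prefixes satisfy $w(\mathbf d^h)\le Cb^{-(h-1)}$. For them,
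$$\mathrm{Reg}_{\mathbf d}(\tau)\ge\frac{h-1}{I_h}\log b-C.$$
Now maximize over $h$.

v) Apply Lemma 2 to the pmf given by Lemma 1. ∎

**Proof of Theorem 2.** Choose $A$ in the support of $\alpha^{(1)}$ with $v_1(A)<v_1$. Let $\nu=1$, and place the anomaly independently at each time as follows. In phase 1, use $A$ with probability $\kappa$, and otherwise sample from $\alpha^{(1)}$. In phase 2, sample from $\alpha^{(2)}$.

By Lemma 3(b), $Y(t)=\sum_{k\le t}Z_{J(k)}(\mathbf X[k])$ is a $\mathbf d$-walk. Moreover,
$$r(b)^2=\frac{b}{I_1}\big(v_1-\kappa(v_1-v_1(A))\big),\qquad s^2=\frac{bv_1}{I_1}.$$
For $i\ne j$, the mean of $Z_i-Z_j$ under $\bar p_j$ is $-D(\bar p_j\|\bar p_i)<0$. We can therefore fix $\kappa>0$ so small that $(Z_i-Z_{J(k)})(\mathbf X[k])$ has mean at most $-c$ whenever $0\le i\le K$ and $i\ne J(k)$.

Let $N=\lceil2b/I_1\rceil$, and define
$$\Xi=\sum_{i=0}^K\ \max_{0\le t\le t'\le N}\ \sum_{t<k\le t'}(Z_i-Z_{J(k)})(\mathbf X[k]).$$
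A schedule assigns each phase to an interval of times. Hence $\log\Lambda_{\mathbf u}^0(k)\le Y(k)+\Xi$ for all $\mathbf u$ and all $k\le N$.

To bound $\mathbb E\Xi$, fix $i$ and delete the terms with $J(k)=i$, which vanish. Put $l=\lceil b^{2/3}\rceil$, and consider runs of consecutive remaining terms.

- A run of at most $l$ terms meets at most two consecutive blocks of length $l$, and its sum is at most its centered sum. Applying (8) to each block, the largest such sum has mean at most $C\big((N/l)\,l^{3/2}\big)^{1/3}\le Cb^{4/9}$.
- A longer run has sum at most $2M^*-cl\le(M^*)^2/(cl)$, where $M^*$ is the largest absolute centered partial sum. By (8), this bound has mean at most $Cb^{1/3}$.

Thus $\mathbb E\Xi\le Cb^{4/9}$.

Let $T=\tau\wedge N$, and let $T'\le T$ be the minimum of $N$ and the first time that $\max_{\mathbf u}\log\Lambda^0_{\mathbf u}$ reaches $b-b^{1/3}$. Then
$$(b-Y(T'))^+\le b^{1/3}+\Xi+(b-Y(N))^+.$$
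Since $\mathbb EY(N)\ge2b$, the last term has mean at most $\operatorname{Var}Y(N)/b\le C$. Averaging over trajectories and applying Lemma 5(a) with all $\theta_j=0$, we obtain
$$\mathrm{WADD}_{\mathbf d}(\tau)\ge\mathbb ET\ge\mathbb ET'\ge\mathbb E\,t_{\mathbf d}(b+r(b)\xi)-Cb^{4/9}.$$
Here $|b-\mu_1|\le I_1$ and $\mu_2=\infty$. So (4) gives $\mathbb E\,t_{\mathbf d}(b+r\xi)=t_{\mathbf d}(b)-\delta_1r/\sqrt{2\pi}+O(1)$, uniformly in $r>0$. By Theorem 1(ii),
$$\mathrm{Reg}_{\mathbf d}(\tau)\ge\frac{\delta_1\,(s-r(b))}{\sqrt{2\pi}}-Cb^{4/9}\ge c\sqrt b.\qquad∎$$
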